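# The Price of Theory Choice: Sample Sizes for Causal Inference from Weakly Correlated Gaussian Variables under Arbitrary Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2019) showed where a causal learner must give up reliability in the limit when Faithfulness is not assumed. This article asks how much data it takes to be reliable on most of what remains. The $p$ variables are Gaussian and unconfounded, their correlations are bounded by a fixed inverse polynomial in $p$, and error is averaged uniformly over the edge correlations of each hypothesis. For *every* set of candidate Markov equivalence classes, the required sample size is, up to a polynomial factor, the square of one graphical quantity, the crowding number. A version of Ockham's razor attains this bound. A closing example shows that hidden confounders can raise the price from about $4^p$ to $2^{\Theta(p^2)}$.

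## 1. Introduction.

Rival causal theories can posit the same distribution, so no method learns the true theory from nonexperimental data in every possible state. Lin (2019) calls this the hard problem of theory choice. He proposes to find the highest achievable standard of reliability and then to see what it demands. For categorical variables, it demands that we succeed in the faithful states and sacrifice the unfaithful states that imitate them (see also Lin and Zhang 2020).

That answer concerns the limit of inquiry. With finite data, each sacrificed plane has a thickness, and sufficiently many planes can fill a state space. When does the sacrifice actually become small? The answer must depend on which theories our background knowledge leaves open.

This article gives one answer for all possible background knowledge about the causal structure, in the case of weakly correlated Gaussian variables. Count the candidate theories that can be obtained from a single theory by deleting $k$ arrows, take the $k$th root, and maximize. The square of the result is the sample size needed, up to a polynomial factor. No assumption is made about sparsity, Faithfulness, or the form of the candidate set.

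Sections 2 and 3 give an example and review earlier work. Section 4 states the theorem, section 5 supplies the definitions, and section 6 proves it. Section 7 turns to hidden confounders. Defined terms appear in **boldface**.

## 2. The Problem Illustrated.

Consider variables $a,b,c_1,\dots,c_m$. We know that every two of them are adjacent except $a$ and $b$. Each $c_i$ is either a common effect of $a$ and $b$ or a cause of at least one of them. Let $S$ index the variables of the second kind. The $2^m$ choices of $S$ give $2^m$ Markov equivalence classes, and infinite data would almost always reveal the true one.

Every one of these theories leaves the correlations between adjacent variables free. They disagree on a single number. For small correlations, theory $S$ predicts

$$\Sigma_{ab}\approx\sum_{i\in S}\Sigma_{ac_i}\Sigma_{c_ib}.$$

So the theories form $2^m$ curved planes, stacked over the same base, inside the cube of the complete graph. A sample of size $n$ measures the height $\Sigma_{ab}$ to within about $1/\sqrt n$. It can therefore separate only about $\sqrt n$ planes, and we need about $4^m$ observations. By contrast, $O(m^2)$ observations suffice to estimate the distribution itself in total variation.

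Now take three disjoint copies of this system. Suppose we know that each index belongs to an even number of the sets $S_1,S_2,S_3$. There are $4^m$ theories, and any two disagree in at least two copies, so the previous obstruction disappears. But there are only three heights to measure. We need $(\sqrt n)^3\gtrsim 4^m$, that is, $n\gtrsim(4^{m/3})^2$.

Crowding can thus occur in any codimension. The main task is to show that there is no other obstruction, however irregular the candidate set may be.

## 3. Earlier Solutions.

Faithfulness alone yields no uniform sample size (Robins et al. 2003). The usual remedy is *strong* Faithfulness, which keeps nonzero partial correlations away from zero (Zhang and Spirtes 2003). Uhler et al. (2013) showed that this can exclude most of a parameter space, and the picture of thickened surfaces is theirs. Their conclusions concern methods that test partial correlations, and leave room for other methods to do better.

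One alternative is to choose the sparsest graph that fits (van de Geer and Bühlmann 2013; Raskutti and Uhler 2018). The method used below is of this kind. The finite-sample guarantees in those works assume a separation between the truth and its rivals. Here the separation has to be proved.

Ghoshal and Honorio (2017) give lower bounds for all methods, and Gao, Tai, and Aragam (2022) find optimal sample sizes under equal error variances. For fixed signal strength these bounds are polynomial in the number of variables. Exponential lower bounds are known for a different resource, the number of queries to an independence oracle (Mokhtarian et al. 2021; Zhang, Shiragur, and Uhler 2024; Franquesa Monés, Zhang, and Uhler 2026). Nearly complete graphs like those of section 2 appear in that literature. To my knowledge, no earlier result determines the sample size for an arbitrary set of causal hypotheses.

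## 4. A New Approach.

Lin's starred mode requires convergence almost everywhere within each hypothesis. A finite-sample counterpart is to require a small average error within each hypothesis. Call a method *$\varepsilon$-reliable* when all these averages are at most $\varepsilon$. This assigns no probabilities to the hypotheses themselves.

The *crowding number* is the quantity described in section 1. The *Ockham method* outputs a candidate with the fewest arrows among those that fit the sample correlations. Section 5 makes these notions precise.

> **Theorem 1.** Let $\mathcal H$ be any nonempty set of Markov equivalence hypotheses about $p\ge2$ standardized Gaussian variables whose correlations are at most $\rho$ in absolute value. Let $\kappa$ be the crowding number of $\mathcal H$, and let $0<\varepsilon\le1/2$.
>
> 1. If $\rho\le1/(8p)$, a method can be $\varepsilon$-reliable for $\mathcal H$ at sample size $n$ only if $n\ge\kappa^2/(4p^4)$.
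> 2. If $\rho\le(\varepsilon/(10p))^{11}$, the Ockham method is $\varepsilon$-reliable for $\mathcal H$ at every $n\ge\kappa^2/\rho^{28}$. It also achieves the starred mode.

At $\rho=(\varepsilon/(10p))^{11}$, the two bounds differ by a polynomial in $p/\varepsilon$ that does not depend on $\mathcal H$. Its degree is large and has not been optimized. The exponent of $\kappa$ is exact. In particular, at this $\rho$ and for fixed $\varepsilon$, a sequence of problems is solvable with polynomially many observations if and only if its crowding numbers are polynomially bounded.

Familiar kinds of background knowledge now reduce to counting.

> **Corollary.** Let $\rho=(\varepsilon/(10p))^{11}$. Up to factors polynomial in $p/\varepsilon$, the least sample size permitting $\varepsilon$-reliability is:
>
> 1. $4^p$, if all graphs are allowed.
> 2. $N^2$, if the allowed graphs are closed under deleting arrows. Here $N$ is the maximum, over vertex sets $K$, of the number of candidates whose adjacencies are all but one of the pairs in $K$.
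> 3. $4^d$, if the only restriction is a bound $d<p$ on the number of parents.
> 4. $4^\omega$, if the only restriction is that the skeleton belong to a class closed under deleting edges, where $\omega$ is the size of the largest allowed clique.

In the setting of the corollary, Lin's style of argument can be carried one step further.

> **Premise 1.** Other things being equal, it is better to become reliable with less data.
>
> **Premise 2.** A method should be measured against the best that is achievable.
>
> **Premise 3.** Theorem 1 holds.
>
> **Conclusion.** Whatever the background knowledge, the benchmark is $\kappa^2$ observations, up to a polynomial factor. Ockham's razor meets it while retaining the starred mode.

## 5. Definitions.

Graphs are directed and acyclic, on $p$ vertices. The **skeleton** of a graph is its set of adjacent pairs. A **v-structure at the pair $ab$** is a configuration $a\to c\leftarrow b$ with $a,b$ nonadjacent. Two graphs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl 1990). A **hypothesis** is an equivalence class. Whenever parents or order are mentioned, a member of the class and a topological order have been chosen.

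A hypothesis $G$ is a **plane of codimension $k$** in a hypothesis $H$ if some member of $G$ results from deleting $k$ arrows from some member of $H$. The **crowding number** of $\mathcal H$ is the least $\kappa\ge1$ such that

$$\#\{G\in\mathcal H: G\text{ is a plane of codimension }k\text{ in }H\}\le\kappa^k$$

for every $k\ge1$ and every hypothesis $H$, whether or not $H\in\mathcal H$.

Planes in $H$ with the same set $F$ of deleted pairs have the same v-structures at pairs outside $F$, namely those of $H$ whose two arrows survive. So a plane is determined by $F$ and the common children of each pair in $F$. Hence

$$\kappa\le\binom p2 2^{p-2}.\tag{1}$$

A **state** of $G$ is a Gaussian distribution that is Markov to $G$ and has zero means, unit variances, and all correlations in $[-\rho,\rho]$. The next lemma puts coordinates on the states. It uses a known completion recursion (Ben-David and Rajaratnam 2012). Write $\|\cdot\|$ for the largest absolute entry of a vector or matrix.

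> **Lemma 1.** Let $\rho\le1/(8p)$, and let $G$ have skeleton $E$. For each $x\in[-1,1]^E$, exactly one state of $G$ has correlation $\rho x_e$ on every $e\in E$. Its matrix $\Sigma^G(x)$ is analytic in $x$, has eigenvalues in $[7/8,9/8]$, and satisfies
> $$\|\Sigma^G(x)-\Sigma^G(x')\|\le\rho\|x-x'\|.$$
> For nonadjacent $a,b$, we have $|\Sigma^G_{ab}(x)|\le8p\rho^2$ and
> $$\Sigma^G_{ab}(x)=\rho^2\sum_c x_{ac}x_{cb}+R_{ab}(x).$$
> The sum is over the common neighbors of $a,b$ that are not common children, and $|R_{ab}(x)-R_{ab}(x')|\le32p^2\rho^3\|x-x'\|$.

*Proof.* For each $b$, with parent set $P$, and each earlier $a\notin P$, the Markov condition requires

$$\Sigma_{ab}=\Sigma_{aP}\Sigma_{PP}^{-1}\Sigma_{Pb}.\tag{2}$$

These equations are also sufficient, and they determine the missing entries recursively.

Run the recursion for complex $x$ with $\|x\|\le2$. Suppose all off-diagonal entries so far have modulus at most $2\rho$. In the maximum row-sum norm, $\Sigma_{PP}-I$ is at most $2p\rho\le1/4$. So $\Sigma_{PP}^{-1}$ is at most $2$, and $\Sigma_{PP}^{-1}-I$ is at most $4p\rho$. Then (2) gives $|\Sigma_{ab}|\le8p\rho^2\le\rho$, which continues the induction. For real $x$ in the cube, diagonal dominance gives the eigenvalue bounds.

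Replacing $\Sigma_{PP}^{-1}$ by $I$ in (2) costs at most $16p^2\rho^3$. So does then discarding the parents not adjacent to $a$. Since $a$ precedes $b$, the remaining parents are exactly the common neighbors that are not common children. Thus $|R_{ab}|\le32p^2\rho^3$ for $\|x\|\le2$. Cauchy's estimate along complex lines turns the bounds on $\Sigma_{ab}$ and $R_{ab}$ into the stated Lipschitz bounds on the unit cube. QED

**Volume** means uniform probability on $[-1,1]^E$. It does not depend on which member of the hypothesis is chosen.

A **method** maps $n\ge1$ IID observations, possibly with randomization, to a hypothesis. It is **$\varepsilon$-reliable** for $\mathcal H$ at $n$ if, for each $G\in\mathcal H$, its chance of failing to output $G$, averaged by volume over the states of $G$, is at most $\varepsilon$.

A method achieves the **starred mode** if the set of states where its chance of success tends to one meets three conditions. Its complement is nowhere dense in each hypothesis. No method has a strictly larger such set. And each of its states has a neighborhood, within the same hypothesis, on which the convergence is uniform.

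Finally, put

$$q=10p/\varepsilon,\qquad t_n=q^2\log(n+2)/\sqrt n.$$

List $\mathcal H$ in nondecreasing order of the number of arrows. Let $\hat\Sigma$ have unit diagonal and, off the diagonal, the sample means of $X_aX_b$. The **Ockham method** outputs the first hypothesis that has a state with $\|\Sigma-\hat\Sigma\|\le t_n$. If there is none, it outputs the first hypothesis on the list. Since $\operatorname{Var}(X_aX_b)\le2$, Chebyshev's inequality gives, in every state,

$$\Pr(\|\hat\Sigma-\Sigma\|>t_n)\le\frac{p^2}{q^4\log^2(n+2)}\le\frac1q.\tag{3}$$

## 6. Proof.

Part 1 formalizes the argument of section 2. Part 2 has two ingredients. A graphical lemma bounds the number of hypotheses that disagree at only a few pairs. A probabilistic lemma then shows that most states are far from all rivals with the same skeleton.

### 6.1. Crowded Planes Cannot Be Separated.

> **Lemma 2.** Let $\rho\le1/(8p)$, and let the skeleton of $H$ be a disjoint union $E\cup F$ with $|F|=k$. Let $\varphi_1,\dots,\varphi_M:[-1,1]^E\to[-1,1]^F$ be measurable. Suppose that, for every $j$, a method outputs $j$ with probability at least $1/2$ when $x$ is uniform and its $n$ observations come from $\Sigma^H(x,\varphi_j(x))$. Then $M\le4n^{k/2}$.

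*Proof.* The Kullback–Leibler divergence between two states $\Sigma,\Sigma'$ is $\frac12\sum_i(\mu_i-\log(1+\mu_i))$, where the $\mu_i$ are the eigenvalues of $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. By lemma 1, $|\mu_i|\le2/7$. So the divergence is at most $\frac12\sum_i\mu_i^2\le p^2\|\Sigma-\Sigma'\|^2$.

Cut $[-1,1]$ into $L$ equal intervals, and round each coordinate of $\varphi_j(x)$ to the midpoint of its interval. By lemma 1 and Pinsker's inequality, this changes the law of the sample by at most

$$p\rho\sqrt n/L\tag{4}$$

in total variation. Take $L=\lceil\sqrt n/2\rceil\le\sqrt n$, so that (4) is at most $1/4$.

For fixed $x$ there are only $L^k$ rounded laws. Under each, the probabilities of the $M$ outputs sum to at most one. Summing the success probabilities over $j$ and averaging over $x$ gives $M(1/2-1/4)\le L^k$. QED

*Proof of part 1 of theorem 1.* Every state of a plane in $H$ is a state of $H$. So lemma 2 applies to the candidates that are planes in $H$ with a given set $F$ of $k$ deleted pairs. There are at most $(p^2/2)^k$ choices of $F$. Hence at most $4(p^2\sqrt n/2)^k$ candidates are planes of codimension $k$ in $H$. It follows that $\kappa\le2p^2\sqrt n$. QED

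### 6.2. Hypotheses That Disagree at Few Pairs.

> **Lemma 3.** Let the hypotheses in $\mathcal A\subseteq\mathcal H$ share a skeleton. Suppose they have the same v-structures at all pairs outside a set $F$ of $k$ nonadjacent pairs. Then $|\mathcal A|\le(3p^3\kappa)^k$.

It is tempting to fill in the pairs of $F$ and regard all of $\mathcal A$ as planes in the result. But the added arrows can create different v-structures in different graphs. The proof sorts $\mathcal A$ into a few groups in which this can be avoided.

*Proof.* Let $Y$ be the set of endpoints of $F$. Every v-structure with an endpoint outside $Y$ is shared by all of $\mathcal A$. For each member, record the order of $Y$ in its topological order. There are at most $p^{2k}$ possibilities.

Consider $ab\in F$, with $a$ before $b$. Let $P_b$ be the set of vertices outside $Y$ that are endpoints of v-structures centered at $b$. This is a shared set of parents of $b$. Call the other parents of $b$ outside $Y$ **loose**. A loose parent is adjacent to every other parent of $b$. Let $Q$ be the set of loose parents not adjacent to $a$. If $Q$ is nonempty, let $u$ be its last element. Record which of the following cases holds.

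> **Case 1.** $Q$ is empty.
>
> **Case 2.** $Q$ is nonempty, and some parent $c$ of $b$ has $a\to c\leftarrow u$. Record $c$ as well.
>
> **Case 3.** $Q$ is nonempty, and there is no such parent. Record $u$ as well.

In case 2, the record determines $Q$. Indeed, $Q$ consists of the neighbors $v\notin Y\cup P_b$ of $b$ for which $a\to c\leftarrow v$ is a v-structure. For if $v\in Q$, then $v$ is adjacent to $c$ and comes no later than $u$, so $v\to c$. Conversely, $v\to c\to b$ forces $v\to b$ for a neighbor $v$ of $b$.

In case 3, the record determines the common children of $a,b$ outside $Y$. A common neighbor is a common child exactly when it is not a parent of $b$, and the members of $P_b$ are parents. So take a common neighbor $c\notin Y\cup P_b$. If $c$ is a parent of $b$, it is loose, so it is adjacent to $u$, and $a\to c\leftarrow u$ fails by the case assumption. If $c$ is a child of $b$, it follows both $a$ and $u$, so either it is not adjacent to $u$ or $a\to c\leftarrow u$ holds. The skeleton and the shared v-structures distinguish these alternatives.

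There are at most $p^{2k}(2p+1)^k\le(3p^3)^k$ records. Fix one. Let $F'$ be the set of pairs in cases 1 and 2. To each graph with this record, add arrows on $F'$ along its topological order. The resulting graphs are acyclic and share a skeleton. To see that they share their v-structures, take a path $v-c-w$ in that skeleton with $v,w$ nonadjacent.

- If all three vertices lie in $Y$, the recorded order decides whether it is a v-structure.
- Otherwise, suppose neither edge is in $F'$. If $vw\notin F$, its status is shared by assumption. If $vw\in F\setminus F'$, then $c\notin Y$, and case 3 decides it.
- In the remaining situation, we may suppose $vc\in F'$ and $w\notin Y$. The path is a v-structure exactly when $v$ precedes $c$ and $w\in P_c\cup Q$, where $Q$ belongs to the pair $vc$. The record determines this.

So the hypotheses with this record are planes of codimension $|F'|\le k$ in one hypothesis. There are at most $\kappa^k$ of them, and at most one if $F'$ is empty. QED

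### 6.3. Most States Are Far from Every Rival.

Fix $G\in\mathcal H$ with skeleton $E$. A **rival** is another member of $\mathcal H$ with the same skeleton.

> **Lemma 4.** Let $\rho\le q^{-11}$ and $\lambda=q^{-114}/\kappa$. Outside a set of volume at most $4/q$, every $x$ satisfies $|x_e|\ge q^{-3}$ for all $e\in E$, and
> $$\|\Sigma^G(x)-\Sigma^{G'}(x)\|>\lambda\rho^2\quad\text{for every rival }G'.$$

The plan is to attach a rank $r$ to each rival. Imitating a rival of rank $r$ takes $r$ independent coincidences, which have volume about $\lambda^r$. We show that there are only about $\kappa^r$ such rivals.

*Proof.* Put $\tau=q^{-8}$. Given a rival $G'$, set $s(a,c,b)=1$ if $a\to c\leftarrow b$ is a v-structure of $G'$ only, $-1$ if it is one of $G$ only, and $0$ otherwise. Let $Z$ be the set of endpoints $a,b$ of the triples with $s\ne0$. It is nonempty, because $G'\ne G$.

We work in the Euclidean space with one coordinate for each nonadjacent pair, and write $\delta_{ab}$ for its unit vectors. By lemma 1,

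$$f(x):=\rho^{-2}\big(\Sigma^G(x)-\Sigma^{G'}(x)\big)=g(x)+h(x),\qquad g_{ab}(x)=\sum_c s(a,c,b)\,x_{ac}x_{cb},$$

where $\|h(x)-h(x')\|\le64p^2\rho\|x-x'\|$. Let $J(x)$ be the Jacobian of $g$, with columns $J_e$ for $e\in E$.

For $I\subseteq E$, define:

- $S$, the span of the columns $J_e(x)$ with $e\in I$;
- $W$, the union of $Z$ and the endpoints of $I$;
- $F=\{ab:\operatorname{dist}(\delta_{ab},S)\le1/p\}$.

The squared lengths of the projections of all the $\delta_{ab}$ onto $S$ sum to $\dim S$. So $|I|\ge|F|(1-p^{-2})>|F|-1$, and therefore

$$|F|\le|I|.\tag{5}$$

For $c\notin W$, let $w_c$ be the contribution of $c$ to $g$, the vector with entries $s(a,c,b)x_{ac}x_{cb}$. Call $c$ **exceptional** if $\operatorname{dist}(w_c,S)\le p\tau$ although $s(a,c,b)\ne0$ for some $ab\notin F$.

**Step 1: There are few exceptional vertices.** We claim that the following holds outside a set of volume $1/q$. For every rival and every $I$ with $|Z|\le27|I|$, fewer than $58|I|$ vertices are exceptional. The argument is in the style of sample compression (Littlestone and Warmuth 1986).

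Fix a rival, such an $I$ of size $r$, and a set $C$ of $58r$ vertices outside $W$. Condition on the coordinates of $x$ with both endpoints in $W$. This fixes $S$ and $F$. The vectors $w_c$ for $c\in C$ depend on disjoint sets of the remaining coordinates, so they are independent.

Suppose $s(a,c,b)\ne0$ with $ab\notin F$. Choose a unit vector $y\perp S$ with $|y_{ab}|>1/p$. With the other coordinates fixed,

$$\langle y,w_c\rangle=(\alpha x_{bc}+\beta)x_{ac}+\beta'x_{bc}+\beta'',\qquad|\alpha|>1/p.$$

The probability that $|\alpha x_{bc}+\beta|\le\sqrt\tau$ is at most $p\sqrt\tau$. If this does not happen, the probability that $|\langle y,w_c\rangle|\le p\tau$ is at most $p\sqrt\tau$. So the event that all of $C$ is exceptional has volume at most $(2p\sqrt\tau)^{58r}$.

This event uses only the values $s(a,c,b)$ with $a,b\in Z$ and $c\in W\cup C$. It is therefore determined by $I$, by $Z$, and by the list of $W\cup C$ in the rival's topological order. Since $|W|\le29r$, there are at most $p^{2r}p^{27r}p^{87r}=p^{116r}$ distinct events, *however many rivals there are*. Their total volume is at most

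$$\sum_{r\ge1}(2p^3\sqrt\tau)^{58r}\le1/q.$$

Call $x$ **good** if it avoids all these events and $|x_e|\ge q^{-3}$ for every $e$. The points that are not good have volume at most $2/q$.

**Step 2: Choosing the rank.** Fix a good $x$ and a rival. Following the maximal-volume idea (Goreinov and Tyrtyshnikov 2001), choose $I$ to maximize $\tau^{-|I|}$ times the $|I|$-dimensional content of the parallelepiped spanned by its columns. The empty set scores one. Put $r=|I|$. Neither adding nor removing a column raises the score, so

$$\operatorname{dist}(J_e,S)\le\tau\quad\text{for all }e\in E,\tag{6}$$

$$\|J(x)y\|_2\ge\tau\|y\|\quad\text{for all }y\text{ supported on }I.\tag{7}$$

We claim that $|Z|\le27r$. For each $z\in Z$, pick $b_z,c_z$ with $s(z,c_z,b_z)\ne0$. Color the vertices at random with three colors. For some coloring, at least $|Z|/27$ vertices $z$ have $z,b_z,c_z$ colored $1,2,3$ respectively.

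For those $z$, take the submatrix of $J$ with rows $zb_z$ and columns $zc_z$. An entry of $J$ vanishes unless its row and column share a vertex, so this submatrix is diagonal. Its diagonal entries $\pm x_{c_zb_z}$ have modulus at least $q^{-3}$. By (6), projecting the columns of $J$ onto $S$ changes $J$ by at most $p\tau<q^{-3}$ in operator norm. The submatrix therefore stays invertible, while the projected matrix has rank at most $r$. This proves the claim, and shows that $r\ge1$.

**Step 3: Counting the rivals.** Keep $x$ and $I$ from step 2. A vertex $c\notin W$ is never an endpoint of a triple with $s\ne0$. Consequently

$$2w_c=\sum_{a:\,ac\in E}x_{ac}J_{ac},$$

and (6) gives $\operatorname{dist}(w_c,S)\le p\tau$. Let $W^+$ be $W$ together with the exceptional vertices. By (5) and step 1,

$$|F|\le r,\qquad|W^+|\le87r,\qquad s(a,c,b)=0\ \text{ unless }ab\in F\text{ or }\{a,b,c\}\subseteq W^+.\tag{8}$$

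Call a rival **$r$-close** if some set of nonadjacent pairs $F$ and some vertex set $W^+$ satisfy (8). This property makes no reference to $x$.

There are at most $p^{2r}$ choices of $F$ and $p^{87r}$ choices of $W^+$ with an order. Rivals that share $F$, $W^+$, and their topological order on $W^+$ have the same v-structures at pairs outside $F$. For triples inside $W^+$ are decided by the order, and the others agree with $G$. By lemma 3, at most

$$(3p^{92}\kappa)^r\tag{9}$$

rivals are $r$-close.

**Step 4: The volume of a coincidence.** Fix a rival and a set $I$ of size $r$. Let $B$ be the set of $x$ that satisfy (7) and $\|f(x)\|\le\lambda$. Fix the coordinates outside $I$. Cut $[-1,1]^I$ into at most $(9p^2/\tau)^r$ boxes of side at most $\tau/(4p^2)$.

Suppose $x$ and $x+y$ belong to $B$ and lie in the same box. Since $g$ is a homogeneous quadratic,

$$f(x+y)-f(x)=J(x)y+g(y)+h(x+y)-h(x).$$

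By (7), $\|J(x)y\|\ge\tau\|y\|/p$. Also $\|g(y)\|\le p\|y\|^2\le\tau\|y\|/(4p)$, and $64p^2\rho\le\tau/(4p)$. Hence $2\lambda\ge\tau\|y\|/(2p)$.

So $B$ has diameter at most $4p\lambda/\tau$ within each box. Summing over boxes, normalizing, and averaging over the fixed coordinates gives

$$\operatorname{vol}(B)\le(18p^3\lambda/\tau^2)^r\le(q^{19}\lambda)^r.\tag{10}$$

Now suppose $x$ is good and $\|f(x)\|\le\lambda$ for some rival. By steps 2 and 3, there is an $r\ge1$ such that the rival is $r$-close and $x\in B$ for one of at most $p^{2r}$ sets $I$. By (9) and (10), such points have total volume at most

$$\sum_{r\ge1}(3p^{94}q^{19}\kappa\lambda)^r\le\sum_{r\ge1}q^{-r}\le2/q.$$

Adding the points that are not good gives $4/q$. QED

### 6.4. The Ockham Method.

*Proof of part 2 of theorem 1.* Let $n_0=\kappa^2\rho^{-28}$. By (1),

$$\log(n_0+2)\le1+4p+28\log(1/\rho)\le1/\rho.$$

The tolerance $t_n$ decreases beyond $n_0$. So for $n\ge n_0$,

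$$4t_n\le4q^2\rho^{13}/\kappa\le\lambda\rho^2.$$

Let the true state be $\Sigma^G(x)$, with $x$ as in lemma 4, and suppose $\|\hat\Sigma-\Sigma^G(x)\|\le t_n$. Then $G$ fits. So the output $G'$ has no more arrows than $G$, and it has a state with $\|\Sigma^G(x)-\Sigma^{G'}(x')\|\le2t_n$.

If an edge of $G$ were absent from $G'$, lemma 1 would give $\rho q^{-3}\le8p\rho^2+2t_n\le9p\rho^2$, which is false. So the two skeletons coincide. Comparing their edge entries gives $\rho\|x-x'\|\le2t_n$. By lemma 1 again,

$$\|\Sigma^G(x)-\Sigma^{G'}(x)\|\le4t_n.\tag{11}$$

Lemma 4 now forces $G'=G$. With (3), the average error is at most $5/q\le\varepsilon$.

It remains to check the starred mode. Given a state $\Sigma$, let $G$ be the first listed hypothesis containing it. The earlier hypotheses are compact and omit $\Sigma$. Since $t_n\to0$ and the middle term of (3) tends to zero, the method converges to $G$ uniformly on a neighborhood of $\Sigma$ in $G$. No method can converge to two hypotheses on one distribution, so the domain of convergence is maximal.

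Finally, a hypothesis $G'$ listed before $G$ either lacks an edge of $G$, or has the same skeleton and differs at a v-structure. Let $x$ be nonzero just on that edge, or just on those two edges. Then $\Sigma^G(x)$ is not Markov to $G'$. So the Markov equations for $G'$, which are analytic in $x$, do not hold identically on $G$. They therefore hold only on a nowhere dense set. QED

*Proof of the corollary.* By theorem 1, it suffices to estimate $\kappa$. The example of section 2, taken over all choices of the missing pair, shows that (1) is an equality when all graphs are allowed. This gives clause 1.

For clause 2, the candidates counted by $N$ are planes of codimension one in the complete graph on $K$. So $N\le\kappa$. Conversely, consider the candidates that are planes in some $H$ with a given set $F$ of $k$ deleted pairs and a given order on its endpoint set $Y$. Use the notation of lemma 3. For $ab\in F$ with $a$ before $b$, let $D$ be the set of common neighbors of $a,b$ outside $Y\cup P_b$. Each candidate is determined by specifying, for each such pair, the set $T$ of parents of $b$ in $D$.

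The set $T$ is a clique, since its members are loose. It also contains every parent in $D$ of its members. So no member of $T$ is the center of a v-structure within $D$. The graphs that these candidates induce on $D$ are all equivalent; fix one as a reference. If $T$ is nonempty, take its last vertex in the reference graph. That vertex and its reference parents form a clique $C\supseteq T$, and there are at most $p$ such cliques.

The graph induced on $C\cup\{a,b\}$, with all other vertices isolated, represents a candidate. It lacks only the pair $ab$, and its equivalence class determines $T$. So $T$ has at most $1+pN$ possible values. Counting the choices of $F$ and of the order gives $\kappa\le(p^2/2)p^2(1+pN)\le p^5N$.

For clause 3, a set $K$ can contribute only if $|K|\le d+2$, and every graph on $d+1$ vertices is allowed. So $2^{d-1}\le N\le p^22^d$. In the same way, $2^{\omega-2}\le N\le p^22^\omega$ for clause 4. QED

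## 7. Closing: A Result on Hidden Confounders.

In the setting of the corollary, (1) shows that no problem costs more than $4^p$ observations, up to a polynomial factor. Hidden confounders allow far more planes to fit into one cube.

Let $p=2m+2$. The variables are $a$, $b$, and two sets $C,U$ of size $m\ge1$. A **confounded hypothesis** $A$ assigns a set of causes $A_u\subseteq C$ to each $u\in U$. It asserts that

$$X_a=\eta_a,\qquad X_c=\eta_c,\qquad X_u=\sum_{c\in A_u}\alpha_{uc}X_c+\eta_u,\qquad X_b=\sum_{u\in U}\beta_uX_u+\eta_b.$$

The Gaussian errors $\eta$ may be correlated, with two restrictions. Each $\eta_u$ is uncorrelated with $\eta_c$ for $c\in A_u$. And $\eta_b$ is uncorrelated with $\eta_a$ and with every $\eta_u$. Thus each pair $c,u$ is linked either by causation or by confounding. These are bow-free models in the sense of Brito and Pearl (2002).

States are standardized and have correlations bounded by $\rho$, as before. Their coordinates are all the correlations except $\Sigma_{ab}$, and volume is uniform in those coordinates.

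> **Theorem 2.** Consider the $2^{m^2}$ confounded hypotheses, with $\rho\le1/(8p)$ and $0<\varepsilon\le1/2$.
>
> 1. Every $\varepsilon$-reliable method needs $n\ge4^{m^2}/16$.
> 2. If $\rho\le(\varepsilon/(10p))^{11}$, the Ockham method, with the hypotheses listed in any order, is $\varepsilon$-reliable at every $n\ge4^{m^2}/\rho^{10}$.
> 3. Fix $c\in C$ and $u\in U$. Any method for deciding whether $c$ causes $u$ has, under some hypothesis, an average chance of success at most
> $$\frac12+\frac{1+\sqrt{\log(mn)}}{m}.$$

*Proof.* For $u\in U$ and $v\in U\cup\{b\}$, put $d_{uv}=\Sigma_{uA_u}\Sigma_{A_uA_u}^{-1}\Sigma_{A_uv}$. The first restriction makes $\eta_u$ the residual of the regression of $X_u$ on $X_{A_u}$. So $\operatorname{Cov}(\eta_u,X_v)=\Sigma_{uv}-d_{uv}$. Put $K=\Sigma_{UU}-d_{UU}$. The second restriction says that $K\beta=\Sigma_{Ub}-d_{Ub}$ and $\Sigma_{ab}=\Sigma_{aU}\beta$. So hypothesis $A$ amounts to the single equation

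$$\Sigma_{ab}=\Sigma_{aU}K^{-1}(\Sigma_{Ub}-d_{Ub}).\tag{12}$$

Write the other correlations as $\rho x$, and allow complex $x$ with $\|x\|\le2$. As in lemma 1, $|d_{uv}|\le8p\rho^2$, and $d_{ub}$ is within $16p^2\rho^3$ of $\rho^2\sum_{c\in A_u}x_{uc}x_{cb}$. In the row-sum norm, $K-I$ is at most $3p\rho/2$. Hence $K$ is invertible, and the matrices $K^{-1}$, $K^{-1}-I$, and $K^{-1}-\Sigma_{UU}^{-1}$ are at most $2$, $3p\rho$, and $16p^2\rho^2$, respectively. It follows that (12) has modulus at most $6p\rho^2\le\rho$ and equals

$$\Sigma_{aU}\Sigma_{UU}^{-1}\Sigma_{Ub}-\rho^3\sum_{u\in U}\sum_{c\in A_u}x_{au}x_{uc}x_{cb}+R_A(x),\qquad|R_A|\le72p^3\rho^4.\tag{13}$$

By Cauchy's estimate, on the real unit cube (12) is $\rho$-Lipschitz, and each partial derivative of $R_A$ is at most $72p^3\rho^4$ in modulus.

So the hypotheses are $2^{m^2}$ surfaces over one base in the cube of the complete graph. Lemma 2 with $k=1$ gives part 1.

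For part 2, discard the points where some $|x_{au}|$ or $|x_{cb}|$ is below $q^{-2}$. They have volume at most $1/q$. Suppose $A$ and $A'$ disagree about $c,u$. By (13), the difference between their values of $\Sigma_{ab}$ is monotone in $x_{uc}$, with slope at least $\rho^3q^{-4}/2$ in modulus. So the remaining points where that difference has modulus at most $4t_n$ have volume at most $8q^4t_n/\rho^3$.

For $n\ge4^{m^2}\rho^{-10}$ we have $t_n\le q^2\rho^42^{-m^2}$. The union of these sets over $A'$ then has volume at most $8q^6\rho\le1/q$. Off these sets, the argument for (11) shows that the method is correct whenever $\|\hat\Sigma-\Sigma\|\le t_n$. By (3), its average error is at most $3/q\le\varepsilon$.

For part 3, draw $A$ and $x$ independently and uniformly. Round $\Sigma_{ab}/\rho$ to one of $L=mn$ values, and call the result $z$. By (4), this changes the chance of success by at most $1/m$. The mutual information between $A$ and $(x,z)$ is at most $\log L$. The $m^2$ bits of $A$ are independent, and they are interchangeable under relabelings of $C$ and $U$. So $(x,z)$ carries information at most $(\log L)/m^2$ about any one bit. By Pinsker's inequality, that bit can be guessed with probability at most $1/2+\sqrt{(\log L)/(2m^2)}$. Some hypothesis does no better than this average. QED

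With 22 variables, part 1 already demands more than $10^{59}$ observations. By part 3, even a single question about policy, whether manipulating $c$ would change $u$, takes $2^{\Omega(p^2)}$ observations to answer with any fixed advantage over guessing. Yet by (13), infinite data would answer it almost everywhere.

The results have two main limits. The upper bounds are proved only for weak correlations, and whether the crowding number governs every candidate set when correlations are strong is left open. Also, the averages are taken over correlations, which treats Markov equivalent graphs alike. A measure that favors one causal direction, as equal error variances do, poses a different problem.
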